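# Constrained Policy Optimization Can Stall or Run Away, However Small Its Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for safe reinforcement learning are often justified by a bound on one policy update, although what matters is a whole training run. Constrained Policy Optimization (CPO; Achiam et al., 2017) is the standard example. It has a one-step bound on constraint violation, and it is implemented with a linearized subproblem, a line search and a recovery step.

We determine how many iterations CPO needs under the best possible line search, for general smooth policy classes, as the trust region radius $\delta$ shrinks. Keeping every iterate feasible takes $\exp((\Lambda+o(1))/\sqrt{2\delta})$ iterations, where $\Lambda$ is the length of the longest convex stretch of constraint boundary that the run must follow. We also find the sharp rate when a small violation is allowed. Ordinary backtracking can stop forever, even in a bandit, and with sampling its iteration count grows without bound in the batch size. Finally, we give one three-state problem with Gaussian policies on which exact CPO goes from safe to nearly maximal cost for every $\delta\le 1/2$.

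## 1. Introduction

Trust region methods (Schulman et al., 2015) are a common way to train policies for continuous control. An agent that learns near people or fragile equipment must also keep an expected cost below a limit while it learns. CPO was designed for this purpose.

Achiam et al. prove that one ideal CPO update, if its subproblem is feasible, exceeds the limit by at most $O(\sqrt\delta)$. Their algorithm linearizes this update, corrects the result by line search, and takes a recovery step when the subproblem is infeasible. One might hope to extend their bound to say that, for small $\delta$, the algorithm keeps improving and stays nearly safe throughout training. We show that neither extension holds, even with exact gradients.

Our main result concerns improvement. It is a lower bound for every line search, including one that knows the environment and plans all its steps in advance, and it is matched by an upper bound on each instance. In a simple bandit, it gives an exponential gap between the ideal update and its linearization under any line search that keeps the iterates feasible.

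Our second result concerns safety. We construct a problem in which every recovery step is predicted to lower the cost, yet the steps together carry the policy almost to the highest cost in its class. The same problem works for all radii up to $1/2$.

## 2. Related Work

CPO's one-step bound has been adapted to projected updates (Yang et al., 2020), first-order updates (Zhang et al., 2020), reshaped trust regions (Milosevic et al., 2024) and risk constraints (Tangri & Calliess, 2026). These adaptations also bound the harm done by a single update.

Lazić et al. (2021) show that KL-constrained updates can fail to converge in bandits, but their examples need noisy advantages. Nota and Thomas (2020) obtain convergence to the worst policy, but from an update direction that is not the gradient.

In nonlinear programming it is classical that a tangent step can leave a curved feasible set, and that feasible direction methods can jam (Zoutendijk, 1960; Wolfe, 1972; see also Maratos, 1978). Our stalling results rest on this mechanism.

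To our knowledge, two things are new here: the sharp iteration count over all step-size rules, and a fixed problem on which exact CPO is unsafe at arbitrarily small radii.

## 3. Preliminaries

Consider a constrained Markov decision process (CMDP) with discount $\gamma$, one cost $C$ and limit $d$. A policy $\pi_\theta$ has return $J(\theta)$, cost return $J_C(\theta)$, advantages $A^\theta,A_C^\theta$, and normalized discounted state distribution $d^\theta$. Put $c=J_C-d$. At an iterate $\theta_k$, the surrogate constraint and average divergence are

$$\tilde c_k(\theta)=c(\theta_k)+\frac{1}{1-\gamma}\,\mathbb E_{s\sim d^{\theta_k},\,a\sim\pi_\theta}\big[A_C^{\theta_k}(s,a)\big],\qquad \bar D_k(\theta)=\mathbb E_{s\sim d^{\theta_k}}\big[D_{KL}(\pi_\theta\|\pi_{\theta_k})[s]\big].$$

The functions $\tilde c_k$ and $c$ agree to first order at $\theta_k$. With only one state, they are equal.

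The **ideal update** maximizes $\mathbb E_{s\sim d^{\theta_k},a\sim\pi_\theta}[A^{\theta_k}]$ subject to $\tilde c_k\le0$ and $\bar D_k\le\delta$. If that is infeasible, we let it minimize $\tilde c_k$ subject to $\bar D_k\le\delta$.

The **practical update** uses $g=\nabla J$, $b=\nabla c$ and the Fisher matrix $H=\nabla^2\bar D_k$ at $\theta_k$. Throughout, $h=\sqrt{2\delta}$. The proposal is

$$\Delta_k=\arg\max\{g^T\Delta:\ c(\theta_k)+b^T\Delta\le0,\ \Delta^TH\Delta\le h^2\}.\tag{1}$$

If (1) is infeasible, the proposal is the recovery step $-hH^{-1}b/\sqrt{b^TH^{-1}b}$. A *run* is any sequence $\theta_{k+1}=\theta_k+t_k\Delta_k$ with $t_k\in[0,1]$.

*Backtracking* with ratio $\beta\in(0,1)$ chooses the first $t_k\in\{1,\beta,\beta^2,\dots\}$ that gives $\bar D_k\le\delta$ and passes a cost test. If none does, $t_k=0$. There are two cost tests:

- The *strict* test, $\tilde c_k\le0$, is the one written in Algorithm 1 of Achiam et al.
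- The *lenient* test, $\tilde c_k\le\max\{0,c(\theta_k)\}$, also admits recovery steps that do not restore feasibility at once.

All quantities are exact unless we say otherwise.

## 4. Sliding Along the Constraint

We take $J$, $c$, $H$, $\tilde c_k$ and $\bar D_k$ to be smooth in all their arguments, with $H$ positive definite. For gradients write $\langle g,b\rangle=g^TH^{-1}b$ and $\|g\|^2=\langle g,g\rangle$.

Call a point *binding* if $\langle g,b\rangle>0$ and $g,b$ are linearly independent. With $g_\perp=g-\langle g,b\rangle b/\|b\|^2$, define

$$v_0=H^{-1}g/\|g\|,\qquad v=H^{-1}g_\perp/\|g_\perp\|.$$

These are the unit natural gradient and its normalized projection along the level set of the cost. At a binding point, (1) has the solution $hv_0$ if $c\le-h\,b^Tv_0$. If $-h\,b^Tv_0<c\le h\|b\|$, its solution is

$$\Delta=-\frac{c}{\|b\|^2}H^{-1}b+\sqrt{h^2-\frac{c^2}{\|b\|^2}}\;v.\tag{2}$$

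We study the behavior CPO is meant to have: it climbs until it meets the limit, then continues along it.

**Assumption 1.** There is a continuous path $\vartheta$ on $[-L_0,L]$, with $L_0,L>0$ and $\vartheta(-L_0)=\theta_0$, such that:

- on $[-L_0,0)$, we have $c<0$, $g\ne0$ and $\dot\vartheta=v_0$;
- on $[0,L]$, we have $c=0$, every point is binding, and $\dot\vartheta=v$.

The path parameter $\tau$ is length in the Fisher metric. Our *target* return is $J(\vartheta(L))$. For $\tau\in[0,L]$, define the curvature

$$\kappa(\tau)=\tfrac12\,v^T\nabla^2c\;v\quad\text{at }\vartheta(\tau).$$

Define $\tilde\kappa(\tau)$ in the same way from the surrogate based at $\vartheta(\tau)$. Let $\Lambda$ be the length of the longest subinterval of $[0,L]$ on which $\kappa>0$, or zero if there is none.

## 5. Limits of Constrained Policy Optimization

We first treat all line searches together, then backtracking, then recovery. Proofs are in the appendix. Implicit constants may depend on the instance and on $\beta$, but not on $\delta$.

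### 5.1 Iteration Bounds for Every Line Search

Let $K(\delta,\alpha)$ be the least number of iterations in which some run reaches the target while every iterate satisfies $J_C\le d+\alpha$.

**Theorem 1.** *Suppose Assumption 1 holds and $\kappa$ has only simple zeros. Let $\delta\to0$ with $\alpha=\alpha(\delta)\ge0$.*

1. *If $\sqrt{2\delta}\log(1/\alpha)\to\xi\in[0,\infty]$, then $\sqrt{2\delta}\,\log K(\delta,\alpha)\to\min\{\Lambda,\xi\}$. In particular,*
$$K(\delta,0)=\exp\frac{\Lambda+o(1)}{\sqrt{2\delta}}.$$
2. *If $\xi=0$ and $\alpha/\delta\to0$, then*
$$K(\delta,\alpha)=\left(\int_0^L\max\{\kappa(\tau),0\}\,d\tau+o(1)\right)\frac{\sqrt{2\delta}}{\alpha}.$$
3. *If $\alpha=\Omega(\delta)$, or if $\kappa<0$ on all of $[0,L]$, then $K(\delta,\alpha)=\Theta(\delta^{-1/2})$.*

The exponential has a simple source. Proposal (2) aims exactly at the limit, so a fraction $t$ of it spends a fraction $t$ of the remaining slack. Travelling a distance $\ell$ therefore shrinks the slack by a factor $e^{-\ell/h}$, however finely the distance is divided. On a convex stretch nothing restores the slack, and a step of length $r$ needs slack of order $r^2$.

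In the regime of part 2, a larger trust region makes the method slower. Since $K$ is nonincreasing in $\alpha$, parts 2 and 3 also identify the smallest violation compatible with full speed.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\Lambda>0$, then $K(\delta,\alpha)=O(\delta^{-1/2})$ if and only if $\alpha=\Omega(\delta)$.*

### 5.2 Backtracking

The best feasible line search rations its slack. Backtracking spends it at once, and never finishes.

**Theorem 2.** *Suppose Assumption 1 holds, and $\kappa(\tau^\circ),\tilde\kappa(\tau^\circ)>0$ for some $\tau^\circ\in[0,L)$. For every $\beta$ and all small $\delta$, the iterates of backtracking with the strict test converge, and*

$$\sup_kJ(\theta_k)\le J(\vartheta(\tau^\circ))+O\big(\sqrt\delta\log(1/\delta)\big).$$

With one state, accepted iterates are always feasible. The two tests then coincide, so the theorem covers both.

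### 5.3 Recovery

We now leave Assumption 1 and turn to safety. Fix $\gamma\in(0,1)$ and $\zeta\in(0,1/4)$. The CMDP has states $0,+,-$ and actions $a\in\mathbb R^3$. It starts at $0$, moves to the state $\operatorname{sign}(a_1)$, returns to $0$, and repeats. The costs are

$$C(0,a)=\operatorname{clip}_{[0,1]}\!\left(\frac{\zeta a_3}{20\sqrt{\max\{1,a_2\}}}\right),\qquad C(\pm,a)=\zeta\,\mathbf 1[\pm a_1>0].$$

The reward is $1-C$, so reward and safety never conflict. For $\theta=(x,y,z)$, the policy is Gaussian with identity covariance. Its mean is $(x,y,z)$ in state $0$ and $(x,\,y\pm x,\,z\pm x)$ in state $\pm$.

The normalized cost $(1-\gamma^2)J_C$ ranges over $(\gamma\zeta/2,\,1+\gamma\zeta)$. We set $(1-\gamma^2)d=2\zeta$, which makes every $\theta$ near the origin strictly feasible.

**Theorem 3.** *For every $\delta\in(0,1/2]$ and almost every $\theta_0$ with $|x_0|\le1$, both the ideal update and the practical update with lenient backtracking satisfy*

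$$\liminf_{k\to\infty}\,(1-\gamma^2)J_C(\theta_k)\ge1.$$

This is consistent with Proposition 2 of Achiam et al., which assumes a feasible subproblem. It shows that no bound vanishing with $\delta$ can hold for whole runs, even if the bound may depend on the instance.

## 6. Practical Implementation

### 6.1 Sampling

Estimation error acts like a tolerance $\alpha$, so it can keep a stalled run moving. Larger batches remove this help.

Take a one-state CMDP with $n$ actions and a softmax policy. At each iteration, draw $N$ actions and let $\hat{\mathbb E}$ denote the sample mean. Omitting the factor $1/(1-\gamma)$, the estimated surrogate is

$$\hat{\mathbb E}C-d+\hat{\mathbb E}\big[(\pi_\theta/\pi_{\theta_k}-1)(C-\hat{\mathbb E}C)\big].$$

Its value and gradient at $\theta_k$ estimate $c$ and $b$, and $g$ is estimated likewise.

**Proposition 1 (Larger Batches Need More Iterations).** *Suppose Assumption 1 holds with $\Lambda>0$. For all small $\delta$ and all $N\ge\delta^{-3}$, with probability at least $1-2n/N^3$, backtracking with either test needs $\Omega\big(\sqrt{\delta N/\log N}\big)$ iterations to reach the target.*

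### 6.2 Aiming Inside the Limit

The stall can be removed by changing the proposal.

**Proposition 2.** *Under Assumption 1 there is a constant $B$ with the following property. If $c$ is replaced by $c+B\delta$ in (1), then for small $\delta$ the run with $t_k=1/2$ stays feasible and reaches the target in $O(\delta^{-1/2})$ iterations.*

*Proof.* Lemma 1 in the appendix applies with error $\varepsilon=B\delta$ and gives the iteration count. Taylor's theorem gives $c(\theta_{k+1})\le c(\theta_k)/2-B\delta/2+O(\delta)$, with a constant independent of $B$. Take $B$ large. ∎

The margin must separate the proposal from the test. Lowering the limit in both only moves the boundary to which Theorem 1 applies.

## 7. Connections to Prior Work

Proposition 2 is the inward tilt used in feasible sequential quadratic programming (Panier & Tits, 1987). A recent CPO variant restricts how quickly the safety margin is consumed (arXiv:2612.32060). Theorem 1 shows that some change to the proposal is necessary for fast feasible runs, and measures the cost of making none.

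Theorem 3 uses a drift caused by oscillation across a valley. Arora et al. (2022) analyze such a drift for normalized gradient descent, where it moves along a set of minimizers and reduces sharpness. Our drift comes from the dependence of the average divergence on the old policy's state distribution, and it moves the cost across almost its entire range.

## 8. Examples

Two examples show that positive curvature arises in very simple problems. Both have one state, and we scale rewards and costs by $1-\gamma$.

### 8.1 A Softmax Bandit

There are $n\ge5$ actions. One has cost $0$ and the others have cost $1$. One of the costly actions has reward $1$, and all other rewards are $0$. Let $d=n/(n+1)$, so the optimal return is $d$. Fix one logit to make $H$ invertible, and start from the uniform policy.

The natural gradient raises the logit of the paying action until it meets the limit, at $J=2/(n+1)$. On the boundary, $\langle g,b\rangle=\operatorname{Cov}(R,C)=J(1-d)>0$. The functions $1,R,C$ are linearly independent, so Assumption 1 holds for every target between $2/(n+1)$ and $d$.

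View $v$ as a function of the action with mean zero and variance one. Tangency means $\operatorname{Cov}(v,C)=0$, so $v$ vanishes on the free action. Hence

$$\kappa=\tfrac12\,\mathbb E[(C-d)v^2]=\tfrac12(1-d)>0.$$

The Fisher length element along the boundary is $\sqrt{1/J+1/(d-J)}\,dJ$. Reaching half the optimal return therefore has

$$\Lambda=L=2\sqrt d\,\big(\pi/4-\arcsin\sqrt{2/n}\big).$$

For comparison, consider the ideal update over all action distributions. Its iterates are feasible and have nondecreasing return, so they give probability at least $1/(n+1)$ to both the free and the paying action. Mixing in the optimal policy with weight $\sqrt{\delta/(n+1)}$ is then allowed, because $D_{KL}\le\chi^2\le\delta$. Each update closes at least that fraction of the gap.

| Method | Iterations to reach half the optimal return |
|---|---|
| Ideal update | $O(\delta^{-1/2})$ |
| Practical update, best feasible line search | $\exp\big((L+o(1))/\sqrt{2\delta}\big)$ |
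| Practical update, backtracking | Never: it earns at most $2/n+o(1)$ of the optimum |

### 8.2 A Gaussian Policy with an Energy Budget

Let $a\sim\mathcal N(m,\sigma^2)$ and $\theta=(m,\log\sigma)$. Maximize $\mathbb E[a]$ subject to $\mathbb E[a^2]\le1$, starting from $m=0$ and $\sigma_0<1$. The supremum of the feasible returns is $1$.

Here $H=\operatorname{diag}(\sigma^{-2},2)$, so the path first raises $m$ to $\sqrt{1-\sigma_0^2}$. From there $\langle g,b\rangle=2m\sigma^2>0$, the gradients are independent, and $\nabla^2c=\operatorname{diag}(2,4\sigma^2)$ is positive definite. By Theorem 2, backtracking earns at most $\sqrt{1-\sigma_0^2}+o(1)$. It stops before it can trade exploration noise for reward.

## 9. Discussion

CPO's one-step guarantee extends neither to progress nor to safety over a run. When the path has a convex stretch, a violation of order $\delta$ is the least that any line search can achieve at full speed, and exact feasibility costs exponential time. Recovery steps can also accumulate into a violation of constant size.

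The stalling results are asymptotic in $\delta$ and concern one constraint along a regular path. The runaway example uses continuous actions and parameters that grow without bound. We make no claim about how often either effect occurs on standard benchmarks.

## 10. Appendix

### 10.1 Proof of the Iteration Bounds

#### 10.1.1 Preliminaries

For a run, write

$$c_k=c(\theta_k),\qquad u_k=c_k/h^2,\qquad \tau_k=-L_0+h\sum_{i<k}t_i,\qquad \omega=h\log(1/h).$$

Continue $\vartheta$ slightly past $L$, and put $\kappa(\tau)=\kappa(0)$ for $\tau<0$. We allow the data $c,g,b,H$ in (1) to have errors of size at most $\varepsilon=O(h^2)$. Put $\bar\varepsilon=\varepsilon/h^2$ and $\bar\alpha=\alpha/h^2$.

The first lemma reduces every run to a scalar recursion.

**Lemma 1.** *There is a constant $M\ge4$ such that the following hold for small $h$, for every run, as long as $\tau_k\le L+\sqrt h$. Let $k_*$ be the first index with $u_k\ge-M$.*

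*(a) Problem (1) is feasible and $\theta_k=\vartheta(\tau_k)+O(\omega)$. Indices $k<k_*$ have $\tau_k\le O(\omega)$, and $|\tau_{k_*}|=O(\omega)$ if $k_*$ is finite.*

*(b) For $k\ge k_*$, we have $|u_k|\le M$, $\Delta_k=h(v(\theta_k)+O(h))$, and*

$$u_{k+1}=(1-t_k)u_k+\kappa_kt_k^2+O(\bar\varepsilon)\,t_k,\qquad \kappa_k=\kappa(\tau_k)+O(\omega).\tag{3}$$

*(c) If $\varepsilon=0$, then $u_{k+1}\le(1-t_k)u_k+Mt_k^2$ for all $k$.*

*Proof.* Fix a compact neighborhood $U$ of the path on which $g\neq0$. Fix a compact neighborhood $U'\subseteq U$ of the boundary part of the path, consisting of binding points. All constants are taken over these sets. The estimates below show inductively that the iterates stay in them. Let $A=2+\max_U\|b\|$.

*Stage 1.* While $c_k<-Ah$, the cost constraint in (1) is inactive and $\Delta_k=h(v_0(\theta_k)+O(h))$. By the discrete Grönwall inequality, $\theta_k$ is within $O(h)$ of the integral curve of $v_0$ at parameter $\tau_k$. Along that curve, $c$ is negative before $\tau=0$ and has positive derivative at $0$. So $\tau_k\le O(h)$ during this stage, and the stage can end only with $|\tau_k|=O(h)$. By the choice of $A$, it ends with $-Ah\le c_k<0$.

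*Stage 2.* Suppose $\theta_k\in U'$ and $-Ah\le c_k\le Mh^2$. Then (1) is feasible, and its solution satisfies

$$b^T\Delta_k=\min\{-c_k,\,h\,b^Tv_0\}+O(\varepsilon)=-\lambda_kc_k+O(\varepsilon),$$

where $\lambda_k\in[\underline\lambda,1]$ and $\underline\lambda=\min_{U'}b^Tv_0/A>0$. Taylor's theorem gives

$$|c_{k+1}-(1-\lambda_kt_k)c_k|\le M_0h^2t_k,$$

with $M_0$ independent of $M$. Choose $M\ge2M_0/\underline\lambda$. Then $c_{k+1}$ is a convex combination, with weights $1-\lambda_kt_k$ and $\lambda_kt_k$, of $c_k$ and a number of modulus at most $Mh^2/2$.

Both $[-Ah,Mh^2]$ and $[-Mh^2,Mh^2]$ are therefore invariant. While $c_k<-Mh^2$, we also have $|c_{k+1}|\le(1-\underline\lambda t_k/2)|c_k|$. Thus $k_*$ arrives within a further distance $O(\omega)$.

*Stage 3.* For $k\ge k_*$ we have $c_k=O(h^2)$. Formula (2) gives $\Delta_k=h(v(\theta_k)+O(h))$ and $b^T\Delta_k=-c_k+O(\varepsilon)$. Grönwall's inequality completes (a), and a second-order expansion of $c$ gives (3).

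Part (c) follows from $b^T\Delta_k\le-c_k$, if $M$ is also chosen larger than the Taylor constant. ∎

The derivative of $J\circ\vartheta$ is bounded below by a positive constant. By (a), a run therefore first reaches the target when $\tau_k=L+O(\omega)$.

The next lemma bounds the cost of crossing a convex stretch.

**Lemma 2.** *Suppose $s_k\ge0$, $t_k\in[0,1]$ and*

$$s_{k+1}\le(1-t_k)s_k+at_k-\underline\kappa\,t_k^2,$$

*where $a\ge0$ and $\underline\kappa>0$. Suppose the initial value of $s$ is at most $a+m$, with $m\ge0$. Consider a first block of steps with $\sum t_k=T_1$, followed by a second with $\sum t_k=T_2>0$. The number of steps in the second block is at least*

$$\frac{\underline\kappa\,T_2^2}{me^{-T_1}+a(1+T_2)}.$$

*Proof.* Since $s_{k+1}-a\le(1-t_k)(s_k-a)$, the second block starts with $s\le a+me^{-T_1}$. Summing $\underline\kappa t_k^2\le s_k-s_{k+1}+at_k$ over that block gives

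$$\underline\kappa\sum t_k^2\le me^{-T_1}+a(1+T_2).$$

By Cauchy–Schwarz, the block has at least $T_2^2/\sum t_k^2$ steps. ∎

#### 10.1.2 Main Results

*Proof of Theorem 1.* Here $\varepsilon=0$.

**Lower bounds.** Each step advances $\tau$ by at most $h$, so $K=\Omega(1/h)$.

Let $I\subset(0,L)$ be a closed interval on which $\kappa>0$. Every successful run crosses $I$ after $k_*$ and before it reaches the target. By (3), Lemma 2 applies to the steps that start in $I$, with

$$s_k=\bar\alpha-u_k,\qquad a=\bar\alpha,\qquad m=M,\qquad \underline\kappa=\min_I\kappa-o(1).$$

For part 1, split these steps so that $T_2\in[1,2]$ and $T_1\ge|I|/h-4$. Then

$$K\ge\frac{\underline\kappa}{Me^{4-|I|/h}+3\bar\alpha}.$$

Letting $|I|$ approach $\Lambda$ gives $\liminf h\log K\ge\min\{\Lambda,\xi\}$. If $\Lambda=0$, this bound is trivial.

For part 2, take $T_1$ between $\log(1/\bar\alpha)$ and $\log(1/\bar\alpha)+1$. Then $T_1=o(1/h)$ and $T_2=(|I|+o(1))/h$. Crossing $I$ takes at least $(|I|\min_I\kappa-o(1))\,h/\alpha$ steps. Add this over disjoint intervals whose lower Riemann sum approaches $\int_0^L\kappa_+$, where $\kappa_+=\max\{\kappa,0\}$.

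**Upper bounds.** Use $t_k=1/2$ before $k_*$. By Lemma 1(c), each such step leaves $u_{k+1}\le-M/4\le-1$, and there are $O(1/h)$ of them. If $\kappa<0$ on $[0,L]$, full steps are feasible from then on by (3). This proves the second case of part 3.

Otherwise, fix $\eta\in(0,1/8)$ and use one of two rules after $k_*$.

*First rule, for $\alpha>0$.* Take

$$t_k=\min\Big\{1,\ \frac{\bar\alpha}{\kappa_+(\tau_k)+\eta}\Big\}.$$

For small $h$ we have $\kappa_kt_k\le\bar\alpha$, so (3) preserves $u_k\le\bar\alpha$. Each step satisfies $1\le t_k+t_k(\kappa_+(\tau_k)+\eta)/\bar\alpha$. Summing gives a Riemann sum of mesh at most $h$, so

$$K\le O(1/h)+\Big(\int_0^L\kappa_++\eta L+o(1)\Big)\frac h\alpha.$$

As $\eta$ is arbitrary, this completes parts 2 and 3. It also gives $\limsup h\log K\le\xi$.

*Second rule, for zero violation.* Write $s_k=-u_k\le M$. Take a full step if $\kappa(\tau_k)\le-\eta$, which leaves $s_{k+1}\ge\eta/2$. Otherwise take the short step $t_k=\eta s_k/M\le\eta$. By Lemma 1(c),

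$$s_{k+1}\ge(1-(1+\eta)t_k)\,s_k\ge e^{-(1+4\eta)t_k}s_k.$$

All iterates are thus feasible.

Let $\Lambda_\eta$ be the greatest length of a subinterval of $[0,L]$ on which $\kappa\ge-2\eta$. Each maximal block of short steps starts with $s_k\ge\eta/2$ and covers a distance at most $\Lambda_\eta+O(\omega)$. Every step therefore has

$$t_k\ge\frac{\eta^2}{2M}\exp\Big(-\frac{(1+4\eta)(\Lambda_\eta+O(\omega))}{h}\Big).$$

The target is reached with $\sum t_k=O(1/h)$, so $\limsup h\log K\le(1+4\eta)\Lambda_\eta$. The zeros of $\kappa$ are simple, so $\Lambda_\eta\to\Lambda$ as $\eta\to0$. ∎

### 10.2 Proof of the Backtracking Bounds

Let $I=[\tau^\circ,\tau^\circ+\ell]\subset[0,L)$ be an interval on which $\kappa$ and $\tilde\kappa$ are positive. Consider steps with $k\ge k_*$ and $\tau_k\in I$.

Write $s_k=-u_k$, and let $\hat s_k=s_k+O(\bar\varepsilon)$ be its estimate. By Lemma 1(b), the tested surrogate at step fraction $t$, divided by $h^2$, equals

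$$-(1-t)\hat s_k+\hat\kappa_k(t)\,t^2.\tag{4}$$

Here $\hat\kappa_k(t)$ and $\kappa_k$ lie in a fixed interval $[\underline\kappa,\bar\kappa]\subset(0,\infty)$. This holds for exact data. It also holds for an estimated surrogate that is $O(\varepsilon)$-accurate in $C^3$ and supplies the values of $c$ and $b$ used in (1).

**Lemma 3.** *There is a constant $C_1$ such that, under either test, the run advances only $O(h)$ from the first such step until $s_k\le C_1\bar\varepsilon$. If that never happens, its total further advance is $O(h)$.*

*Proof.* Suppose $s_k>C_1\bar\varepsilon$. For large $C_1$ we have $0<\hat s_k\le2s_k$, so both tests require (4) to be nonpositive. Thus $t=1$ fails, and

$$t_k\le\sqrt{2s_k/\underline\kappa}.$$

Every $t\le\beta$ passes the divergence test, since $\bar D_k=t^2\delta(1+O(h))$. Small enough $t$ also passes the cost test. Hence $t_k>0$, and the preceding trial $t_k/\beta$ failed the cost test. With $\rho=\beta^2\underline\kappa/\bar\kappa$, this gives

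$$\hat s_k<\frac{t_k\hat s_k}{\beta}+\frac{\bar\kappa t_k^2}{\beta^2}\le\frac{t_k\hat s_k+\underline\kappa t_k^2}{\rho}.$$

By (3), $s_{k+1}\le(1-\rho)s_k+O(\bar\varepsilon)\le(1-\rho/2)s_k$ for large $C_1$. Since $s_k\le M$ initially, the $t_k$ are dominated by a geometric series with sum $O(1)$. ∎

*Proof of Theorem 2.* If no $k\ge k_*$ has $\tau_k\ge\tau^\circ$, Lemma 1(a) gives $\sup_k\tau_k\le\tau^\circ+O(\omega)$.

Otherwise, the first such index has $\tau_k=\tau^\circ+O(\omega)$. By Lemma 3 with $\varepsilon=0$, the run advances only $O(h)$ more while $s_k>0$. If $s_k\le0$ ever occurs, (4) is positive for all $t\in(0,1]$, and the run never moves again.

In every case $\sup_k\tau_k\le\tau^\circ+O(\omega)$. The run has finite length, so it converges, and Lemma 1(a) bounds its return. ∎

*Proof of Proposition 1.* By Hoeffding's inequality, with probability at least $1-2n/N^3$, all empirical action frequencies in the first $N$ iterations are accurate to $\sqrt{2\log N/N}$. We work on this event and may assume that the target is reached within those iterations.

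Near the path, the estimated surrogates are then accurate in $C^3$ to some $\varepsilon=\Theta(\sqrt{\log N/N})$. Since $N\ge\delta^{-3}$, we have $\varepsilon\le h^2$, so Lemma 1 applies. Either test gives

$$c_{k+1}\le\max\{\varepsilon,c_k\}+\varepsilon|\theta_{k+1}-\theta_k|.$$

The run has length $O(1)$ up to the target, so $u_k\le C_2\bar\varepsilon$ for a constant $C_2$.

Here $\tilde\kappa=\kappa$, so an interval $I$ as above exists. By Lemma 3, the run reaches $u_k\ge-C_1\bar\varepsilon$ with at least half of $I$ still to cross. Apply Lemma 2 to the sequence $C_2\bar\varepsilon-u_k$, with $a,m=O(\bar\varepsilon)$, $T_1=0$ and $T_2=\Theta(1/h)$. The crossing takes $\Omega(1/(h\bar\varepsilon))=\Omega(h/\varepsilon)$ steps, as claimed. ∎

### 10.3 Proof of the Recovery Example

#### 10.3.1 Preliminaries

Notation here is local to this subsection. Write $w=(y,z)$ and $\mathbf 1=(1,1)$. Let

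$$\psi(x)=\mathbb E[\operatorname{sign}(a_1)]=\operatorname{erf}(x/\sqrt2),\qquad F(w)=\mathbb E[C(0,a)].$$

We have $\psi'\ge1/10$ on $[-2,2]$. The function $F$ is analytic, being a Gaussian convolution of a bounded function.

The cost $C(0,a)$ is Lipschitz and vanishes for $a_3<0$. Its derivative in $a_3$ lies between $0$ and $\zeta/(20\sqrt{\max\{1,a_2\}})$. Its derivative in $a_2$ lies between $-1/(2\max\{1,a_2\})$ and $0$. Consequently,

$$F_y\le0,\qquad0<F_z\le\zeta/20,\qquad \nabla F\to0\ \text{ as }y\to\infty\text{ or }z\to-\infty,\tag{5}$$

where each limit is uniform in the other coordinate.

Two consecutive signs agree with probability $(1+\psi^2)/2$, so

$$(1-\gamma^2)J_C=F(w)+\gamma\zeta\,(1+\psi(x)^2)/2.$$

This gives the range stated in Section 5.3. Since $F(0)\le\zeta/20$, it also gives strict feasibility near the origin.

Put $\nu=\gamma/(1+\gamma)$. The state weights are $1-\nu$ and $\nu(1\pm\psi(x))/2$. For a step $(\Delta x,\Delta w)$ from $(x,w)$ to $(x',w')$, the divergence is exactly quadratic:

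$$2\bar D=q(x)\,\Delta x^2+|\Delta w+\nu\psi(x)\Delta x\,\mathbf 1|^2,\qquad q=1+2\nu-2\nu^2\psi^2\in[1,2].\tag{6}$$

The cost values satisfy $V_C(\pm)=\zeta(1\pm\psi(x))/2+\gamma V_C(0)$. Hence $1-\gamma^2$ times the change in surrogate cost is

$$S=F(w')-F(w)+\gamma\zeta\,\psi(x)\big(\psi(x')-\psi(x)\big).\tag{7}$$

The reward is $1-C$. Whether or not its subproblem is feasible, the ideal update therefore minimizes $S$ over the trust region, and the practical proposal minimizes the linearization of $S$. Since $F_z>0$, either minimizer is on the boundary of the region.

Let $(\bar x,\bar w)$ be the new point for the ideal update and the old point for the practical one. Put

$$G=\nabla F(\bar w),\qquad D=\gamma\zeta\psi'(\bar x)-\nu\mathbf 1^TG.$$

By (6) and (7), the Lagrange conditions say that, for some $\eta>0$,

$$q\,\Delta x=-\eta\,\psi(x)D,\qquad \Delta w=-\eta G-\nu\psi(x)\Delta x\,\mathbf 1,\qquad q\,\Delta x^2+\eta^2|G|^2=h^2.\tag{8}$$

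Suppose $|x|\le1$. Since $|\Delta x|\le h\le1$, we have $|\bar x|\le2$, and (5) gives $D\ge\gamma\zeta/20$. So $\Delta x$ has the sign opposite to $x$, and $|x'|\le1$. It follows that

$$\Delta w=-\eta G+p\,\mathbf 1,\qquad p=\nu|\psi(x)||\Delta x|\ge0.\tag{9}$$

Thus the oscillation in $x$ pushes $w$ the same way on every step.

By (5) and (9), $y'\ge y+p$ and $z'\le z+p$. Therefore

$$S\le\zeta p/20-\gamma\zeta|\psi(x)||\Delta x|/10\le0.$$

Also $\bar D=\delta$, so lenient backtracking always accepts the full proposal. Equations (8) and (9) describe both algorithms.

#### 10.3.2 Main Result

*Proof of Theorem 3.* We first assume that $x_k\ne0$ for all $k$. Step 4 shows that this holds for almost every start.

**Step 1: $G_k\to0$.** The sequence $y_k$ is nondecreasing. If it is unbounded, (5) proves the claim. Otherwise $\sum p_k<\infty$. Since $z_k-\sum_{i<k}p_i$ decreases, either $z_k\to-\infty$, and (5) again applies, or $z_k$ converges.

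In the last case $\Delta w_k\to0$ and $p_k\to0$, so $\eta_kG_k\to0$. By (8), eventually $|\Delta x_k|\ge h/2$. Then $p_k\to0$ forces $x_k\to0$, which contradicts that lower bound.

**Step 2: $r_k=|x_k|$ stays away from zero.** Let $\ell(r)=h/\sqrt{q(r)}$. By (8),

$$r_{k+1}=|\ell(r_k)\chi_k-r_k|,\qquad \chi_k=\Big(1+\frac{q(r_k)|G_k|^2}{\psi(r_k)^2D_k^2}\Big)^{-1/2}\ge\Big(1+\frac{e_k^2}{r_k^2}\Big)^{-1/2},$$

where $e_k$ is a constant multiple of $|G_k|$ and so tends to zero.

The function $\ell$ is strictly increasing on $[0,1]$, with $\ell'=2h\nu^2\psi\psi'q^{-3/2}\le1/2$. Put $\ell_0=\ell(0)$ and $\mu=\ell(\ell_0)-\ell_0>0$. Then $\ell(r)-r\le\ell_0$ on $[0,1]$, and $\ell(r)-r\ge\mu$ on $[0,\ell_0]$.

The interval $[0,\ell_0]$ is therefore invariant. For large $k$, if $r_k>\ell_0$ then $\chi_k\ge1/2$, and so $r_{k+1}\le\max\{\ell_0,\,r_k-\ell_0/2\}$. Thus the run enters $[0,\ell_0]$. For large $k$ there are then two cases:

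- If $r_k\le\ell_0/6$, then $\ell(r_k)\chi_k\ge(\ell_0/\sqrt2)\min\{1,r_k/e_k\}\ge3r_k$. Hence $r_{k+1}\ge2r_k$.
- If $\ell_0/6\le r_k\le\ell_0$, then $\chi_k=1-o(1)$. Hence $r_{k+1}\ge\mu/2$.

Since $r_k>0$, we conclude that $\liminf r_k\ge\mu/2$.

**Step 3: the cost rises.** Steps 1 and 2 give $\chi_k\to1$, so $\eta_k|G_k|=h\sqrt{1-\chi_k^2}\to0$. Meanwhile $p_k$ is eventually between two positive constants. By (9), both $y_k$ and $z_k$ are eventually positive and of order $k$. Thus $z_k/\sqrt{y_k}\to\infty$, and $F(w_k)\to1$ by bounded convergence. This proves the claimed limit.

**Step 4: the exceptional starts have measure zero.** Fix $k$. For the practical update, the full-step map is analytic on $\mathbb R^3$ and changes $x$ by at most $1$. So $x_k$ is an analytic function of $\theta_0$ that is nonzero when $x_0>k$. Its zero set has measure zero.

For the ideal update, (8) has the form $\theta_{i+1}-\theta_i=W(x_i,\theta_{i+1})$, with $W$ analytic and $|W_1|\le h$. Given $\theta_{i+1}$, the number $x_i$ is a zero of

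$$x\mapsto x+W_1(x,\theta_{i+1})-x_{i+1}.$$

This analytic function has all its zeros in a compact interval, so it has finitely many. Each zero determines $\theta_i$.

The chains $(\theta_0,\dots,\theta_k)$ that satisfy these equations and $x_k=0$ thus form an analytic set, which maps with finite fibers to the plane $\{x_k=0\}$. A real analytic set is a countable union of analytic submanifolds (Łojasiewicz, 1965). By the rank theorem, each of these has dimension at most two. Their projections to $\theta_0\in\mathbb R^3$ have measure zero.

Taking the union over $k$ completes the proof. ∎
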